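# Guidance without Variance Shrinkage in High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Ventura, Achilli, Ambrogioni and Lucibello argued that positive classifier-free guidance (CFG) shrinks the variance of a mixture of exponentially many Gaussians with independent centroids. We study how far this conclusion extends to other arrangements of the centroids. We keep the rest of their setting: equal weights, covariance $\sigma^2I_d$, exact scores and the stochastic sampler.

For any $0<w_0\le w_1<\infty$, we construct a hierarchical mixture with exponentially many distinguishable classes on which every schedule with values in $[w_0,w_1]$ acts as a translation, for almost all classes and to leading order in $d$. The means move outward and the variance is preserved. Conversely, under the same schedules, every mixture with mean squared centroid norm at most $d$ loses a fixed fraction of its variance once its information per dimension exceeds an explicit threshold.

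For constant guidance $w$, the largest shrinkage-free information rate is therefore of order $\theta\log(1+1/(\theta\sigma^2))$, where $\theta=w^2/(1+w)^2$. The two bounds agree up to a factor that is independent of $\sigma$ and stays bounded when $w$ is bounded.

## 1 Introduction

Classifier-free guidance [1] pushes the samples of a diffusion model toward the requested class, and usually makes them less diverse. Ventura et al. [2] separate these two effects into a shift of the mean and a shrinkage of the variance. For independent Gaussian centroids, their mean-field analysis finds that both effects survive in high dimension when the number of classes is exponential. They conclude heuristically that positive guidance cannot give the first effect without the second, and they propose a window of negative guidance as a remedy.

This raises the question of whether shrinkage is forced by the abundance of classes or by the way they are arranged. We show that the answer depends on how much information the class carries about the sample.

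### 1.1 Related Works

**Guidance in finite dimension.** Wu et al. [3] prove that guidance lowers the entropy of the deterministic sampler on Gaussian mixtures. Chidambaram et al. [4] analyze simple two-component mixtures. Pfrommer et al. [5] solve a model whose unconditional law is a single Gaussian. Guidance is a translation in the one-component case of their model, but its unconditional law is not the mixture of the classes. Li and Jiao [6] follow the class posterior along the guided SDE by Itô calculus, and Chen, Xu and Bu [7] give related identities for the ODE. Our Eq. (13) is a logarithmic form of the computation in [6].

**Statistical physics in large dimension.** Pavasovic et al. [8] find that distortions vanish for two well-separated classes. The closest work is [2], which treats many classes through the Random Energy Model. To our knowledge, earlier work gives neither a dimension-free lower bound on shrinkage for arbitrary centroids nor an exponential family of distinguishable classes that escapes it.

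**Hierarchical codes.** The tree of Section 3 follows superposition coding [9] and the Generalized Random Energy Model [10]. Cascades of transitions in such structures are studied in [11] for Gaussian estimation and in [12] for unguided diffusion. Our addition is a sparse set of components that controls the guided trajectory.

### 1.2 Our contributions

All results concern equal-weight isotropic Gaussian mixtures, exact scores, the SDE sampler, and schedules bounded above and away from zero.

(i) We construct an exponentially large mixture on which positive guidance shifts the means outward with asymptotically no loss of variance (Result 1). Positive guidance never increases the variance in this setting, so this is the best possible outcome.

(ii) We prove a lower bound on shrinkage for every dimension and every arrangement of centroids with mean squared norm at most $d$ (Result 2).

(iii) For constant guidance in a bounded range, these results determine the largest shrinkage-free information rate up to a constant factor, uniformly in $\sigma$ (Result 3).

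## 2 Guided Diffusion on Gaussian Mixtures

The data distribution is
$$p_0(x)=\frac1M\sum_{\mu=1}^M\mathcal N(x;c^\mu,\sigma^2I_d),$$
where centroids may be repeated. We call the mixture *admissible* if $M^{-1}\sum_\mu|c^\mu|^2\le d$.

Let $c$ be the centroid of a uniformly chosen class and let $x$ be a sample from that class. The *information rate* is $\iota=I(c;x)/d$, in nats. We use $\iota$ because $M$ can be inflated by repetition without changing the data. The rates $\iota$ and $(\log M)/d$ agree asymptotically when the classes are distinguishable.

As in [2], the forward process is variance-exploding and the backward SDE uses the score $(1+w)\nabla\log p_t(x|c)-w\nabla\log p_t(x)$. We pass to the variables of stochastic localization [13],
$$u=\frac1{\sigma^2+t},\qquad Y_u=u\,x_t,\qquad U=\sigma^{-2}.$$
With an infinite time horizon, the sampler becomes
$$dY_u=\big[c+w(u)\,(c-m_u(Y_u))\big]du+dB_u,\qquad Y_0=0,\tag{1}$$
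and its output is $X=\sigma^2Y_U$. Here $B$ is a standard Brownian motion and
$$m_u=\nabla F_u,\qquad F_u(y)=\log\frac1M\sum_\mu e^{\,y\cdot c^\mu-u|c^\mu|^2/2}.\tag{2}$$
The normalized terms of this sum form the *posterior* over centroids, and $m_u$ is its mean.

Write $\mu_w(c)=\mathbb E[X|c]$. We use the two distortion estimators of [2], averaged over classes:
$$\delta_\mu=\frac{\mathbb E[c\cdot(\mu_w(c)-c)]}{d},\qquad \delta_{\sigma^2}=\frac{\mathbb E|X-\mu_w(c)|^2}{\sigma^2d}-1.$$
For $w\ge0$, no class has its variance increased (Appendix A). Hence $\delta_{\sigma^2}\to0$ means that almost every class keeps its variance.

Throughout, a *schedule* is a measurable function $w:[0,U]\to[w_0,w_1]$, with $0<w_0\le w_1<\infty$. We set
$$K=1+w_1,\qquad \omega=\frac{2w_0}{2w_0+1},\qquad \theta_i=\Big(\frac{w_i}{1+w_i}\Big)^2,\qquad \mathcal C(\theta)=\frac\theta2\log\Big(1+\frac U\theta\Big).$$
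The quantity $\mathcal C(1)$ is the Shannon capacity, which bounds $\iota$ for every admissible mixture. The quantity $\mathcal C(\theta)$ is the capacity when the centroids are confined to a fraction $\theta$ of the coordinates.

## 3 Class Separation without Shrinkage

### 3.1 A Tree of Classes and its Caricatures

Fix a depth $n\ge3$ and set
$$\eta=\frac{\omega}{40K},\qquad \kappa=\min\Big\{\frac U4,\ \frac{\omega^2}{10^{5}K^{5}}\Big\},\qquad f(\nu)=\frac{\kappa}{\kappa+\nu}.$$
For $1\le k\le n$, define
$$\nu_k=2^{k-n-2}U,\qquad P_k=f(\nu_k)-f(2\nu_k),\qquad r_k=\nu_kP_k,\qquad \rho_k=\sum_{j\ge k}P_j.$$

Take a rooted tree in which each node at depth $k-1$ has $N_k=\lceil e^{r_kd}\rceil$ children. Each edge ending at depth $k$ carries an independent *feature* with law $\mathcal N(0,P_kI_d)$. The mixture has two kinds of centroids.

- **Leaves.** A leaf with features $\xi_1,\dots,\xi_n$ along its path contributes $\xi_1+\dots+\xi_n$, once.
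- **Caricatures.** A node at depth $1\le k<n$ contributes $\xi_1+\dots+\xi_{k-1}+(1+\eta)\xi_k$, repeated $\lceil N_{k+1}\cdots N_n/d\rceil$ times.

A caricature is a coarse category whose latest feature is slightly exaggerated. Caricatures make up a fraction at most $n/d+n/N_n$ of the classes, which vanishes as $d\to\infty$.

### 3.2 Analysis of the Guided Dynamics

We describe the mechanism here and give the proof in Appendix B.

The guidance force $w(c-m_u)$ feels the sampling noise only through the posterior mean. Suppose the posterior sits on a single centroid that is determined by $c$. The force is then deterministic, and it translates the samples without contracting them. In the picture of [2], this happens only after speciation, when that centroid is $c$ itself and the force is zero.

In the tree, features are resolved one at a time, and guidance has exaggerated each feature by the time it is resolved. The matching caricature therefore explains the trajectory better than the exact features do. At stage $k$ it gains a log-likelihood of order $\eta\omega r_k$ per dimension. The exponentially many unresolved leaves together gain at most order $K^4\kappa r_k$.

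Our choice of $\kappa$ makes the first gain larger. The posterior thus jumps from one caricature of $c$ to the next, and finally to $c$. Only a short initial interval is uncontrolled, and it disappears as $n\to\infty$.

**Result 1 (Positive Guidance can act as a Translation).** *Fix $\sigma>0$ and $0<w_0\le w_1<\infty$. There are a constant*
$$\beta\ge10^{-6}K^{-5}\,\mathcal C(\theta_0)$$
*and depths $n(d)\to\infty$, independent of the schedule, for which the random mixture above has the following properties, in probability as $d\to\infty$.*

*(a) It is admissible, $(\log M)/d\to\beta$, and $\iota\to\beta$. The Bayes error in recovering the class from a true sample tends to zero.*

*(b) For each schedule with values in $[w_0,w_1]$,*
$$\frac1d\,\mathbb E_c\,\mathcal W_2^2\big(\mathrm{Law}(X|c),\ \mathcal N(\mu_w(c),\sigma^2I_d)\big)\to0,$$
*where $\mathcal W_2$ is the Wasserstein distance. Moreover,*
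$$\delta_{\sigma^2}\to0,\qquad \delta_\mu\ge\tfrac45\,\omega\sigma^2\beta-o(1).$$

## 4 When Shrinkage is Unavoidable

### 4.1 Arbitrary Centroids, Any Dimension

The sampler (1) uses $c$ only through a noisy observation whose signal-to-noise ratio grows at rate $(1+w)^2$. Along the trajectory, the log-posterior of the class grows at mean rate $(w+\frac12)|c-m_u|^2$. This growth is limited by the information observed, so $m_u$ must be a fairly good estimate of $c$.

If the variance does not shrink, $m_u$ is also nearly uncorrelated with the observation noise. Averaging it with the raw observation then gives a better estimate. When the information rate is too large, this estimate would beat the Bayes estimator. The available slack is
$$1-\frac{2w+1}{(1+w)^2}=\frac{w^2}{(1+w)^2},$$
which is the origin of $\theta$. Appendix C gives the proof.

**Result 2 (Informative Classes must Shrink).** *Fix $\sigma>0$ and $0<w_0\le w_1<\infty$. There are $C,\gamma>0$, depending only on these parameters, such that in every dimension, for every admissible mixture and every schedule with values in $[w_0,w_1]$,*
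$$-\delta_{\sigma^2}\ \ge\ \frac{(\iota-\iota_*)_+^2}{C},\qquad \iota_*=\min\Big\{\frac{\theta_1}2\log\Big(1+\frac{6U}{\theta_1}\Big),\ \mathcal C(1)-\gamma\Big\}.$$

### 4.2 The Shrinkage-free Rate

For a fixed schedule, let $\beta_*$ be the supremum of $\limsup_d\iota$ over sequences of admissible mixtures with $\delta_{\sigma^2}\to0$. Typical realizations of the mixture in Result 1 bound $\beta_*$ from below. Result 2 and the inequality $\log(1+6x)\le6\log(1+x)$ bound it from above.

**Result 3 (Order of the Threshold).** *For constant guidance $w>0$, every $\sigma>0$, and $\theta=w^2/(1+w)^2$,*
$$10^{-6}(1+w)^{-5}\,\mathcal C(\theta)\ \le\ \beta_*\ \le\ 6\,\mathcal C(\theta),\qquad \beta_*<\mathcal C(1).$$
*In particular, for $0<w\le1$, the rate $\beta_*$ is within absolute constant factors of $w^2\log\big(1+1/(w\sigma)^2\big)$.*

## 5 Conclusions

Exponentially many distinguishable classes do not by themselves force positive guidance to reduce diversity. The conclusion that [2] draws for independent centroids therefore cannot be extended to all arrangements. It does extend to every admissible arrangement above the threshold of Result 2, for schedules bounded above and away from zero.

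**Limitations & Future Work.** The example is engineered, and its caricatures are heavily repeated centroids. It does not contradict the calculations of [2] for independent centroids, and we make no claim about trained models. Variance is preserved to leading order in $d$, not exactly.

The constants are not optimized, and the ratio between our two bounds grows like $(1+w)^5$. The behavior of $\beta_*$ as $w\to\infty$ thus remains open. We also do not treat deterministic samplers, unbounded schedules, or schedules that vanish on an interval.

# Appendices

## A Contraction of the Guided Dynamics

The function $F_u$ is convex, so $m_u$ is monotone: $(y-y')\cdot(m_u(y)-m_u(y'))\ge0$. The map $m_u$ is also bounded with bounded derivatives, so (1) has a unique strong solution.

**Lemma 1.** *Fix a mixture and a bounded measurable $w\ge0$.*

*(i) Let $z$ be bounded and measurable, and put $\hat Y_u=uc+\int_0^uw(v)(c-z(v))\,dv+B_u$. Then*
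$$|Y_u-\hat Y_u|\le\int_0^uw(v)\,|m_v(\hat Y_v)-z(v)|\,dv.$$

*(ii) Let $A_u=\mathbb E[Y_u|c]$ and $\Delta(u)=ud-\mathbb E|Y_u-A_u|^2$. Then $\delta_{\sigma^2}=-\Delta(U)/(Ud)$ and, almost everywhere,*
$$\Delta'(u)=2w(u)\,\mathbb E[(Y_u-A_u)\cdot m_u(Y_u)]\ge0.$$
*The last formula also holds conditionally on $c$.*

*Proof.* The difference $E=Y-\hat Y$ satisfies $E'=-w(m_u(Y)-z)$. Monotonicity gives $E\cdot E'\le w|E|\,|m_u(\hat Y)-z|$, which proves (i).

Itô's formula gives the expression for $\Delta'$. Subtracting $m_u(A_u)$ from $m_u(Y_u)$ leaves the expectation unchanged, and monotonicity then gives the sign. ∎

## B Proof of Result 1

We first fix $n$ and let $d\to\infty$. Since $P_k=\kappa\nu_k/((\kappa+\nu_k)(\kappa+2\nu_k))$ and $\rho_k\le f(\nu_k)$, we have
$$\tfrac12\le P_{k+1}/P_k\le2,\qquad r_k\le r_{k+1},\qquad \nu_k\rho_k\le\kappa,\qquad(\nu_k\rho_k)^2\le2\kappa r_k.\tag{3}$$

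### B.1 The Comparison Trajectory

Fix a target leaf $c=\xi_1+\dots+\xi_n$. Put $\eta_k=\eta$ for $k<n$ and $\eta_n=0$. The centroids on its path are $z_k=\xi_1+\dots+\xi_k+\eta_k\xi_k$, so $z_n=c$. We also set $z_0=0$.

Let $W(u)=\int_0^uw$ and $\Lambda(u)=u/2+W(u)$. Then $\frac12\le\Lambda'\le K$ and $W\ge\omega\Lambda$.

Given times $0=u_0<u_1<\dots<u_n<u_{n+1}=U$, take $z(u)=z_k$ on $[u_k,u_{k+1})$ in Lemma 1. This gives
$$\hat Y_u=\sum_j(u+b_j(u))\,\xi_j+B_u,\qquad b_j(u)=W(u\wedge u_j)-\eta_j\big[W(u\wedge u_{j+1})-W(u\wedge u_j)\big].\tag{4}$$
Define the following functions of $u$, with $a_0=L_0=H_0=0$:
$$e_j=P_j\Big(\frac u2+b_j-\nu_j\Big),\quad a_j=\eta_jP_j\Big(b_j-\frac{\eta_ju}2\Big),\quad L_k=\sum_{j\le k}e_j,\quad H_k=L_k+a_k.$$

We choose $u_k$ recursively as the first zero after $u_{k-1}$ of
$$D_k=H_k-H_{k-1}=e_k+a_k-a_{k-1}.$$
Up to that time, $b_k=W$ and $D_k$ depends only on times already chosen. Since $|b_j|\le W$, we have $|a_j|\le\eta P_j\Lambda$. Hence, up to that time,
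$$|D_k/P_k-(\Lambda-\nu_k)|\le3\eta\Lambda.$$
We have $\eta\le1/40$ and $\Lambda(U)\ge2\nu_n$. By induction on $k$, it follows that $D_k(u_{k-1})<0$, that the zero occurs before $U$, and that
$$(1-3\eta)\nu_k\le\Lambda(u_k)\le(1+4\eta)\nu_k.\tag{5}$$
Consequently,
$$u_{k+1}\le5\nu_k,\qquad |b_k|\le1.1\nu_k,\qquad \tfrac12\nu_k\le\Lambda(u_{k+1})-\Lambda(u_k)\le2\nu_k,\tag{6}$$
where the last pair of inequalities is for $k<n$.

Next, $-\eta w_1\le b_j'\le w_1$ gives $D_j'\ge P_j(\frac12-4\eta K)\ge P_j/4$ almost everywhere on $[0,U]$. So $D_j$ is negative before $u_j$ and positive after it. For $u\in[u_k,u_{k+1}]$ and $l\ne k$, this yields
$$H_k-H_l\ge\tfrac14\big(\min_jP_j\big)\,\mathrm{dist}(u,\{u_1,\dots,u_n\}).\tag{7}$$

### B.2 Free Energies of the Competing Branches

The Gram matrix of $(\xi_1,\dots,\xi_n,B_u)$, divided by $d$, converges in probability to $\mathrm{diag}(P_1,\dots,P_n,u)$, uniformly in $u$. The copies of $z_k$ have prior mass $e^{-d(r_1+\dots+r_k)+o(d)}$. Their contribution to the average in (2), at $y=\hat Y_u$, is therefore $e^{dH_k+o(d)}$.

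Every other centroid leaves the target path at some depth $i$. It has the form $\bar z+g$, where $\bar z=\xi_1+\dots+\xi_{i-1}$ and $g\sim\mathcal N(0,\tau I_d)$ for some $\tau$. The vector $g$ is independent of the target features and of $B$. Gaussian integration gives
$$\log\mathbb E_g\,e^{\hat Y\cdot(\bar z+g)-u|\bar z+g|^2/2}=\hat Y\cdot\bar z-\frac u2|\bar z|^2-\frac d2\log(1+u\tau)+\frac{\tau|\hat Y-u\bar z|^2}{2(1+u\tau)}.$$
Here $|\hat Y-u\bar z|^2/d\to u(1+y_i)$, where
$$y_i=\frac1u\Big[\sum_{j<i}P_jb_j^2+\sum_{j\ge i}P_j(u+b_j)^2\Big].$$
The maximum over $\tau\ge0$ of the last two terms in the Gaussian integral is $\frac d2\psi(y_i)+o(d)$, with $\psi(y)=y-\log(1+y)$.

The centroids leaving at depth $i$ have total prior mass at most $1/(N_1\cdots N_{i-1})$. By Markov's inequality, with probability tending to one their total contribution is at most $e^{dV_i+o(d)}$, where
$$V_i=L_{i-1}+\tfrac12\psi(y_i).$$

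Finally, $y_i-y_{i+1}=P_i(u+2b_i)=2(e_i+r_i)$. This is nonnegative because $b_i\ge-\eta w_1u$. Since $\psi'(y)=y/(1+y)$ is increasing,
$$V_{i+1}-V_i\ \ge\ e_i-(e_i+r_i)\frac{y_i}{1+y_i}=\frac{e_i-r_iy_i}{1+y_i}.\tag{8}$$

### B.3 The Target Path Dominates

**Lemma 2.** *If $2\le k\le n$ and $u\in[u_k,u_{k+1}]$, then $V_i\le H_k-\eta\omega r_k/16$ for all $1\le i\le n$.*

*Proof.* **Step 1: the advantage of a caricature.** Let $l\in\{k-1,k,k+1\}$ with $l<n$. By (4)–(6),
$$b_l-\frac{\eta u}2\ \ge\ W(u_{k-1})-2.2\eta\nu_k-2.5\eta\nu_k\ \ge\ (0.46\,\omega-4.7\eta)\nu_k\ \ge\ \frac{\omega\nu_k}4.$$
Since $P_l\ge P_k/2$, we get $a_l\ge\eta\omega r_k/8$. Also $L_l=H_l-a_l$, and $H_l\le H_k$ by (7).

For $j\ge k+2$ we have $e_j=P_j(\Lambda(u)-\nu_j)<0$. Thus $L_l\le L_{k+1}$ for $l\ge k+2$. Altogether,
$$L_l\le H_k-\eta\omega r_k/8\qquad(k-1\le l\le n-1).\tag{9}$$

**Step 2: a bound on $y_i$.** For $i\le k$, (5) gives $\nu_i\le Ku/0.925$. By (3) and (6),
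$$\sum_{j<i}P_jb_j^2\le1.21\sum_{j<i}r_j\nu_j\le1.21P_i\nu_i^2\le2K^2u^2P_i.$$
Since $|u+b_j|\le Ku$, it follows that
$$y_i\le3K^2u\rho_i\qquad(i\le k).\tag{10}$$

**Step 3: branches with $i\ge k$.** We use $y_i\le y_k$ and $\psi(y)\le y^2/2$, followed by (10), (6) and (3):
$$\tfrac12\psi(y_i)\le\tfrac14(15K^2\nu_k\rho_k)^2\le113K^4\kappa r_k\le\eta\omega r_k/16.$$
Together with (9), this proves the claim for $i\ge k$.

**Step 4: branches with $i<k$.** Now $u\ge u_{i+1}$, so (6) gives $\nu_i\le2K(u-u_i)$. Since $u_i\le2.2\nu_i$, we also have $u\le6K(u-u_i)$. Therefore
$$\frac{e_i}{P_i}=\frac{u-u_i}2+\Lambda(u_i)-\nu_i-\eta\,[W(u_{i+1})-W(u_i)]\ \ge\ \frac{u-u_i}2-5\eta\nu_i\ \ge\ \frac{u-u_i}4\ \ge\ \frac u{24K}.$$
On the other hand, (10) and (3) give $r_iy_i/P_i\le3K^2\kappa u<u/(24K)$. By (8), $V_i\le V_{i+1}$ for every $i<k$. Hence $V_i\le V_k$, and Step 3 applies. ∎

### B.4 Assembling the Trajectory and Measuring Distortion

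**The output law.** Fix $\zeta>0$, and let $u\ge u_2$ be at distance at least $\zeta$ from every $u_j$. By (7) and Lemma 2, the posterior at $\hat Y_u$ gives mass tending to one to $z(u)$, in probability. This convergence is uniform over such $u$ and over schedules, because the margins are uniform and the coefficients in (4) are bounded.

Let $\beta_n=\sum_kr_k$. These sums increase to
$$\beta=\sum_{i\ge0}r(2^{-i-2}U)<\infty,\qquad r(\nu)=\frac{\kappa\nu^2}{(\kappa+\nu)(\kappa+2\nu)}.$$
For large $d$ there are at most $e^{(\beta+1)d}$ distinct centroids. Each is a centered Gaussian with coordinate variance at most $4$. A union bound shows that their largest norm satisfies $\mathbb Ec_{\max}^4\le Cd^2$, with $C$ independent of $n$.

Since $|m_u-z(u)|\le2c_{\max}$, uniform integrability gives $\mathbb E|m_u(\hat Y_u)-z(u)|^2=o(d)$ at the times just considered. The remaining times have total length at most $u_2+2(n+1)\zeta$, and $u_2\le2.2\cdot2^{-n}U$. Apply Lemma 1(i) and Minkowski's inequality, then let $\zeta\to0$. We obtain
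$$\limsup_{d\to\infty}\ \sup_w\ \frac1d\,\mathbb E|Y_U-\hat Y_U|^2\le C\,4^{-n}.\tag{11}$$
The expectation includes the random mixture, and $C$ is independent of $n$.

Given the mixture and the leaf, $\sigma^2\hat Y_U$ has exactly the law
$$\mathcal N\Big(c+\sigma^2\sum_jb_j(U)\,\xi_j,\ \sigma^2I_d\Big).$$
By (5) and (6), $b_j(U)\ge\omega\Lambda(u_j)-2\eta\nu_j\ge\frac45\omega\nu_j$. The overlap of this mean shift with $c$, divided by $d$, is thus at least $\frac45\omega\sigma^2\beta_n-o(1)$. Recentering the Gaussian at $\mu_w(c)$ can only reduce its mean squared distance from $X$.

By symmetry, (11) holds for every leaf. Caricature targets form a vanishing fraction of the classes and satisfy $|X-c-\sigma^2B_U|\le2w_1c_{\max}$. They therefore do not affect the limits of the class averages.

**Distinguishable classes.** A true sample, multiplied by $U$, has the form (4) with $u=U$ and all $b_j=0$. The computation of Section B.2 applies unchanged. In this case
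$$e_j\ge UP_j/4,\qquad a_j\le0,\qquad r_jy_j\le\kappa UP_j,\qquad y_{n+1}=0.$$
Hence $H_l<H_n$ for $l<n$, and (8) gives $V_i<V_{n+1}=H_n$ for $i\le n$. The posterior therefore concentrates on the true leaf.

Since $(\log M)/d\to\beta_n$, Fano's inequality gives $\iota\to\beta_n$. The mean squared centroid norm, divided by $d$, tends to $\rho_1\le1-f(U/2)<1$. So the mixture is admissible with probability tending to one.

Letting $n=n(d)\to\infty$ slowly enough now proves (a) and (b). The depths can be chosen independently of the schedule because the estimates above are uniform over schedules.

**The rate.** We have $r(\nu)\ge\kappa/6$ for $\nu\ge\kappa$. The series for $\beta$ has $J=1+\lfloor\log_2(U/(4\kappa))\rfloor$ such terms, and $1+U/\kappa\le9^J$. Thus $\beta\ge\mathcal C(\kappa)/7$.

The function $\mathcal C$ is increasing and concave, vanishes at $0$, and is at most $U/2$. If $\kappa=U/4$, then $\mathcal C(\kappa)\ge U/5\ge\frac25\mathcal C(\theta_0)$. Otherwise $\kappa\ge10^{-5}K^{-5}\theta_0$, and concavity gives $\mathcal C(\kappa)\ge10^{-5}K^{-5}\mathcal C(\theta_0)$. In both cases $\beta\ge10^{-6}K^{-5}\mathcal C(\theta_0)$. ∎

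## C Proof of Result 2

Fix an admissible mixture. Write $\varepsilon=-\delta_{\sigma^2}$, $\theta=\theta_1$ and $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. Constants $C$ depend only on $(w_0,w_1,\sigma)$.

Let $I(\lambda)$ and $\mathrm{mmse}(\lambda)$ be the mutual information and the minimum mean squared error for $c$ given $\sqrt\lambda\,c+g$, where $g$ is standard Gaussian. The I-MMSE formula [14] states that $I(\lambda)=\frac12\int_0^\lambda\mathrm{mmse}$. In particular, $2\iota d=\int_0^U\mathrm{mmse}$.

A linear estimator gives $\mathrm{mmse}(\lambda)\le d/(1+\lambda)$. Also $\|m_v(vc+B_v)-c\|^2=\mathrm{mmse}(v)$. Lemma 1(i) with $z=c$ therefore gives
$$\|Y_u-uc-B_u\|\le\sqrt d\int_0^u\frac{w(v)}{\sqrt{1+v}}\,dv.\tag{12}$$
In particular, $\|A_u\|\le Ku\sqrt d$.

### C.1 The Sampler as an Estimator

Let $dZ_u=(1+w(u))\,c\,du+dB_u$, with $Z_0=0$. Since $Y_u=Z_u-\int_0^uw\,m_v(Y_v)\,dv$, the path of $Y$ is a function of the path of $Z$ alone. Put
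$$\lambda(u)=\int_0^u(1+w)^2\in[u,K^2u],\qquad G_u=\int_0^u(1+w)\,dB\sim\mathcal N(0,\lambda(u)I_d).$$
By the Cameron–Martin formula,
$$\bar Z_u=\frac1{\lambda(u)}\int_0^u(1+w)\,dZ=c+\frac{G_u}{\lambda(u)}$$
is a sufficient statistic for $c$ given $Z_{[0,u]}$. Thus $I(c;Y_u)\le I(\lambda(u))$. Moreover, every function of $Z_{[0,u]}$ estimates $c$ with mean squared error at least $\mathrm{mmse}(\lambda(u))$.

Let $\ell_u(c,y)=c\cdot y-u|c|^2/2-F_u(y)$. The function $e^{F}$ solves the backward heat equation, so Itô's formula gives
$$\mathbb E\,\ell_u(c,Y_u)=\int_0^u\big(w(v)+\tfrac12\big)\|c-m_v(Y_v)\|^2dv.\tag{13}$$
For each $y$, the numbers $e^{\ell_u(c^\mu,y)}/M$ form a probability distribution on classes. The difference $I(c;Y_u)-\mathbb E\ell_u$ is the mean relative entropy of the true posterior given $Y_u$ with respect to this distribution. It is therefore nonnegative, as in [15].

From now on we integrate over $\lambda\in(0,U]$, with $u$ defined by $\lambda(u)=\lambda$. Since $2w+1\ge(1-\theta)(1+w)^2$, we obtain
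$$(1-\theta)\int_0^U\|c-m_u(Y_u)\|^2\,d\lambda\ \le\ 2\iota d.\tag{14}$$

### C.2 Small Shrinkage Decouples the Posterior Mean from the Noise

**Lemma 3.** *There is a function $\chi\ge0$ such that $\mathbb E[G_u\cdot m_u(Y_u)]\le d\,\chi(u)$ almost everywhere and $\int_0^u\chi\le C\sqrt{\varepsilon u}$.*

*Proof.* Fix $u$. We first complete $Y_u$ to a Gaussian vector, by a standard martingale device. Given $c$, the Clark–Ocone formula [16] reads
$$Y_u=A_u+\int_0^u\Gamma_v\,dB_v,\qquad \Gamma_v=\mathbb E\Big[\frac{\partial Y_u}{\partial Y_v}\,\Big|\,c,B_{[0,v]}\Big].$$
The flow of (1) is nonexpansive by monotonicity, so $\Gamma_v$ has operator norm at most $1$. Take an independent Brownian motion $B'$ and set
$$Q=\int_0^u(I_d-\Gamma_v\Gamma_v^\top)^{1/2}dB'_v,\qquad \tilde Y=Y_u+Q.$$
By Lévy's characterization, $\tilde Y$ has law $\mathcal N(A_u,uI_d)$ given $c$. By the Itô isometry and Lemma 1(ii), $\|Q\|^2=\Delta(u)\le\varepsilon Ud$.

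Next we bound $m_u$. The posterior at $y$ reweights the prior by a decreasing function of $|y-uc^\mu|$, which can only lower the mean of $|y-uc^\mu|^2$. Hence $|y-um_u(y)|\le|y|+u\sqrt d$. Since $\|\tilde Y\|\le\sqrt{ud}+Ku\sqrt d$, we get $\|m_u(\tilde Y)\|\le C\sqrt{d/u}$. Convexity then gives
$$\mathbb EF_u(\tilde Y)-\mathbb EF_u(Y_u)\le\mathbb E[Q\cdot m_u(\tilde Y)]\le Cd\sqrt{\varepsilon/u}.$$

The vector $G_u/K$ is a centered isotropic Gaussian, independent of $c$, with coordinate variance at most $u$. By Jensen's inequality, $\mathbb EF_u(A_u+G_u/K)\le\mathbb EF_u(\tilde Y)$. Using convexity once more,
$$\mathbb E\big[(A_u+G_u/K-Y_u)\cdot m_u(Y_u)\big]\le\mathbb EF_u(A_u+G_u/K)-\mathbb EF_u(Y_u)\le Cd\sqrt{\varepsilon/u}.$$
By Lemma 1(ii), we may take
$$\chi(u)=\frac{K\Delta'(u)}{2w_0d}+CK\sqrt{\varepsilon/u}.$$
The integral bound follows from $\Delta(u)/d\le\min\{u,\varepsilon U\}\le\sqrt{\varepsilon Uu}$. ∎

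### C.3 The Two Thresholds

Let $T$ be a function of $Z_{[0,u]}$ and let $b\in[0,1]$. The estimator $(1-b)T+b\bar Z_u$ gives
$$\mathrm{mmse}(\lambda)\le(1-b)^2\|T-c\|^2+\frac{b^2d}\lambda+\frac{2b(1-b)}\lambda\,\mathbb E[G_u\cdot T].\tag{15}$$

**First threshold.** Take $T=m_u(Y_u)$. For $\lambda\ge\theta/2$, use (15) with $b=\theta$ and Lemma 3. For $\lambda<\theta/2$, average the bounds $\mathrm{mmse}\le\|T-c\|^2$ and $\mathrm{mmse}\le d$ with weights $(1-\theta)^2$ and $1-(1-\theta)^2\le2\theta$. In both cases,
$$\mathrm{mmse}(\lambda)\le(1-\theta)^2\|c-m_u(Y_u)\|^2+\theta d\min\{2,\theta/\lambda\}+4d\,\chi(u).$$
Integrating, and using (14) and $d\lambda\le K^2du$, we find
$$2\iota\le2(1-\theta)\iota+\theta\int_0^U\min\{2,\theta/\lambda\}\,d\lambda+C\sqrt\varepsilon.$$
With $s=2U/\theta$, the integral equals $\theta s$ for $s\le1$ and $\theta(1+\log s)$ for $s\ge1$. Both are at most $\theta\log(1+3s)$. Therefore
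$$\iota\le\frac\theta2\log\Big(1+\frac{6U}\theta\Big)+C\sqrt\varepsilon.\tag{16}$$

**Second threshold.** Take
$$T=\frac1{W(u)}\int_0^uw(v)\,m_v(Y_v)\,dv=c-\frac{Y_u-uc-B_u}{W(u)}.$$
By (12), $\|T-c\|\le q\sqrt d$, where
$$q=q(u)=1-\frac{w_0}{w_1u}\int_0^u\Big(1-\frac1{\sqrt{1+v}}\Big)dv<1.$$
For $v\le u$, the increment $G_u-G_v$ is independent of $Y_v$. Lemma 3 thus gives
$$\mathbb E[G_u\cdot T]\le\frac{w_1d}{w_0u}\int_0^u\chi\le Cd\sqrt{\varepsilon/u}.$$
Choosing $b=\lambda q^2/(1+\lambda q^2)\le\lambda$ in (15), we obtain
$$\frac{\mathrm{mmse}(\lambda)}d\le\frac{q^2}{1+\lambda q^2}+C\sqrt{\varepsilon/u}.$$
The function $q$ is decreasing and $u\ge\lambda/K^2$, so we may replace $q$ by $q(\lambda/K^2)$. The first term is then independent of the schedule and strictly smaller than $1/(1+\lambda)$. Integrating gives
$$\iota\le\mathcal C(1)-\gamma+C\sqrt\varepsilon\tag{17}$$
for some $\gamma=\gamma(w_0,w_1,\sigma)>0$.

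Equations (16) and (17) give $\iota\le\iota_*+C\sqrt\varepsilon$, which is Result 2. ∎
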